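\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\title{Lower Bounds for Quantum Isomorphism Testing\\ with One or Few Rounds of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\orb}{\mathrm{orb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\maketitle

\begin{abstract}
We study quantum algorithms that test whether two unknown $n$-vertex graphs are isomorphic or far from isomorphic, in the dense model and for a small constant distance. The best known tester, due to Harrow, Lin and Montanaro, makes $O(n\log n)$ queries in a single parallel round. The best published lower bound we know of is the $\Omega(n^{1/3})$ of Chakraborty, Fischer, Matsliah and de Wolf.

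First, we prove that every one-round quantum tester makes $\Omega(n)$ queries. Thus the Harrow--Lin--Montanaro tester is optimal among non-adaptive testers up to a factor $\log n$, and no non-adaptive quantum tester is polynomially faster than the best classical one. The linear bound also holds for $k$-uniform hypergraphs, for every fixed $k$.

Second, we prove that a tester with $r$ coherent rounds makes $\Omega(n^{k/(k+1)}/(r^4\log^3 n))$ queries. For $n^{o(1)}$ rounds this gives exponent $2/3$ for graphs, and an exponent that tends to the optimal value $1$ as $k$ grows.

Third, we observe that one-sided error costs quantum testers only a constant factor. For graphs, $O(n\log n)$ quantum queries then replace about $n^{3/2}$ classical ones. The complexity with unrestricted adaptivity remains open.
\end{abstract}

\section{Introduction}

Isomorphism of two unknown graphs was among the first graph properties to be considered for quantum testing. Chakraborty, Fischer, Matsliah and de Wolf~\cite{CFMW} treated it as an application of their quantum distribution tester. Since then both the classical and the quantum upper bound have come down to nearly linear in the number of vertices, while their quantum lower bound is only the cube root of that number. It is therefore unclear whether quantum queries help with this problem at all.

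This paper answers that question, up to subpolynomial factors, for testers that make all their queries in parallel. This class contains the best known quantum tester. We also prove lower bounds for testers with a small number of parallel rounds.

\subsection{Isomorphism Testing}

A \emph{$k$-graph} is a $k$-uniform hypergraph, so a $2$-graph is a graph. Throughout, $k\ge2$ is fixed, and constants hidden in asymptotic notation may depend on it. Two $k$-graphs $G,H$ on $[n]$ are \emph{$\epsilon$-far} if every relabeling of $G$ differs from $H$ on at least $\epsilon n^k$ of the $k$-subsets of $[n]$. A query names one of the two inputs and a $k$-set, and learns whether that set is an edge of that input. An \emph{$\epsilon$-tester} accepts isomorphic pairs and rejects $\epsilon$-far pairs, each with probability at least $2/3$. We treat $\epsilon$ as a constant, and put $\epsilon_k=(3k)^{-k}/8$.

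An \emph{$r$-round} quantum algorithm alternates arbitrary input-independent unitaries with $r$ layers of parallel queries. Its query count is the total over all layers. Queries within a layer may be entangled, and coherence is kept between layers. One-round algorithms are also called \emph{non-adaptive}.

For graphs, the following is known.
\begin{itemize}
\item \textbf{Classical testers.} Fischer and Matsliah~\cite{FM} proved the bounds $\Omega(n)$ and $\widetilde O(n^{5/4})$. Onak and Sun~\cite{OS} lowered the upper bound to $n\cdot2^{O(\sqrt{\log n})}$.
\item \textbf{Quantum testers.} The bounds given in~\cite{CFMW} are $\Omega(n^{1/3})$ and $\widetilde O(n^{7/6})$. Harrow, Lin and Montanaro~\cite[Theorem~2]{HLM} test isomorphism of two functions under any permutation group $\Gamma$ with $O((\log|\Gamma|)/\epsilon)$ queries. This gives $O(n\log n)$ for $k$-graphs. Their tester uses the oracle only to prepare copies of one fixed superposition of queries, so it has one round.
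\end{itemize}

\subsection{Testing in One Round}

\begin{theorem}\label{thm:one}
Let $k\geq 2$ and $0<\epsilon\le\epsilon_k$. Every one-round quantum $\epsilon$-tester for isomorphism of two unknown $n$-vertex $k$-graphs makes $\Omega(n)$ queries.
\end{theorem}

So the one-round complexity lies between $\Omega(n)$ and $O(n\log n)$ for every $k$. For graphs, Theorem~\ref{thm:one} and~\cite{OS} limit the non-adaptive quantum speed-up to a factor $n^{o(1)}$.

Non-adaptivity does not by itself rule out a speed-up. It does for total Boolean functions~\cite{Mon}, but the one-round tester of~\cite{HLM} is exponentially faster than every classical tester for some groups $\Gamma$. It can detect an isomorphism even though it is very unlikely to query a position of one input together with the matching position of the other. The classical birthday argument is therefore not enough. We must also control interference between a branch that queries some edges in $G$ and a branch that queries their images in $H$.

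To do this we lay the queries to $G$ over the queries to $H$ using the hidden isomorphism, and orient each queried pair according to the input it came from. With $o(n)$ queries the orientation is almost always acyclic. An acyclic orientation is determined by its out-degrees, so two interfering branches have different degree sequences. This lets us sum the interference over integer vectors instead of over subgraphs, and that sum has a short product bound.

\subsection{Testing in Few Rounds}

\begin{theorem}\label{thm:few}
Let $k\geq 2$ and $0<\epsilon\le\epsilon_k$. Every $r$-round quantum $\epsilon$-tester for isomorphism of two unknown $n$-vertex $k$-graphs makes
\[
\Omega\left(\frac{n^{k/(k+1)}}{r^4\log^3 n}\right)
\]
queries.
\end{theorem}

With $n^{o(1)}$ rounds, the complexity for $k$-graphs thus lies between $n^{1-1/(k+1)-o(1)}$ and $O(n\log n)$. For graphs the bound exceeds $n^{1/3}$ whenever $r\le n^{c}$ with $c<1/12$. It gives nothing for fully sequential testers.

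The proof relabels the vertices by hashing them independently into buckets. This keeps the two inputs exactly isomorphic while giving the randomness a product structure. The purified randomness then records which input each queried edge came from, and we use this record to remove the correlation between the inputs.

\subsection{One-Sided Error}

A tester has \emph{one-sided error} if it never rejects an isomorphic pair. Classically this raises the complexity for graphs to $\widetilde\Theta(n^{3/2})$~\cite{FM}. Quantumly it is almost free.

\begin{theorem}\label{thm:onesided}
A $q$-query, $r$-round quantum $\epsilon$-tester for isomorphism of two unknown $k$-graphs can be turned into one with one-sided error, $20q$ queries and $2r$ rounds. In particular, $O(n\log n)$ queries in two rounds suffice for one-sided error.
\end{theorem}

\subsection{Related Techniques}

The closest precedent for Theorem~\ref{thm:one} is the non-adaptive $\Omega(\sqrt n)$ bound for the collision problem by Peng and Wu~\cite{PW}. Like them, we split the state into orthogonal branches and discard the branches that are badly placed with respect to the hidden structure. Belovs and Rosmanis~\cite{BR} use a similar truncation for hidden matchings in the adversary method. In both works the hidden matching acts on individual input positions, and the resulting decision lower bounds are at most the square root of the number of matched objects. Here it acts on vertices, while queries are to tuples of vertices. The square root of a Gram matrix is used as in the analysis of the pretty good measurement~\cite{HJSWW}.

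Theorem~\ref{thm:few} uses Zhandry's idea of recording queries in a purified oracle~\cite{Zha}. See~\cite{CFHL} for its use with parallel queries, and~\cite{Bel} for a related Fourier framework for general input distributions. The cancellation in Theorem~\ref{thm:onesided} is of the kind used by Deutsch and Jozsa~\cite{DJ}.

\section{Preliminaries}

\subsection{Queries as Phases}

We write each answer qubit in the Hadamard basis. A query to a string $x$ then multiplies $\ket{i,b}$ by $(-1)^{bx_i}$. A layer of parallel queries multiplies each basis state by
\[
\chi_Q(x)=(-1)^{\sum_{i\in Q}x_i},
\]
where $Q$ is the set of positions that occur an odd number of times with $b=1$. Measurements are deferred to the end, where a projector $\Pi_{\rm acc}$ decides acceptance. For vectors $\xi,\xi'$ of norm at most $1$ we have
\begin{equation}\label{eq:acc}
\big|\norm{\Pi_{\rm acc}\xi}^2-\norm{\Pi_{\rm acc}\xi'}^2\big|\le2\norm{\xi-\xi'}.
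\end{equation}
The \emph{advantage} of an algorithm between two input distributions is the absolute difference of its average acceptance probabilities. The symbol $\sd$ denotes symmetric difference.

\subsection{Independent Inputs Are Far}

\begin{lemma}\label{lem:far}
Fix a $k$-graph $G$ on $[n]$, and $L\ge(n/3k)^2$ disjoint blocks of $k$-sets, each of size $b$. Let $H$ contain each block entirely or not at all, according to independent fair coins. With probability $1-o(1)$, every relabeling of $G$ differs from $H$ on at least $Lb/8$ sets.
\end{lemma}

\begin{proof}
Fix a relabeling. Each block, independently and with probability at least $1/2$, disagrees with it on at least $b/2$ sets. By Hoeffding's inequality, the probability that fewer than $L/4$ blocks do so is at most $e^{-L/8}$. Finally, $n!\,e^{-L/8}=o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

\subsection{The Hard Distributions}

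A pair $\pi\in S_m\times S_m$ permutes the rows and the columns of an $m\times m$ matrix, and hence its positions. Consider two distributions on pairs of matrices $X,Y\in\{0,1\}^{m\times m}$.
\begin{itemize}
\item \textbf{Positive.} $X$ and $\pi$ are uniform and independent, and $Y_{\pi(e)}=X_e$ for every position $e$.
\item \textbf{Negative.} $X$ and $Y$ are uniform and independent.
\end{itemize}

\begin{theorem}\label{thm:matrix}
A one-round quantum algorithm making $q$ queries to $(X,Y)$ has advantage at most $6\sqrt{q/m}$ between these two distributions.
\end{theorem}

To deduce Theorem~\ref{thm:one}, let $m=\lfloor n/k\rfloor$. Take $k$ disjoint copies of $[m]$ inside $[n]$ and leave the other vertices isolated. From $X$ build the $k$-partite $k$-graph in which $(v_1,\dots,v_k)$ is an edge exactly when $X_{v_1v_2}=1$, and do the same for $Y$. Each query to these $k$-graphs returns either a constant or one matrix entry.

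Positive pairs are isomorphic. By Lemma~\ref{lem:far} with $L=m^2$ and $b=m^{k-2}$, negative pairs are $\epsilon_k$-far with probability $1-o(1)$. A tester therefore has advantage at least $1/3-o(1)$, which forces $q=\Omega(n)$.

\subsection{Nearly Orthonormal Purifications}

Let $\mathcal Q$ be the set of pairs $Q=(S,T)$, where $S$ is a set of positions of $X$, $T$ is a set of positions of $Y$, and $|S|+|T|\le q$. On the positive distribution, $\chi_Q$ is the following function of the uniform pair $(\pi,X)$:
\[
\chi_Q(\pi,X)=\chi_{S\sd\pi^{-1}T}(X).
\]
We view it as a unit vector in the $L^2$ space of $(\pi,X)$.

\begin{lemma}\label{lem:gram}
Let $(\phi_Q)_{Q\in\mathcal Q}$ be vectors of norm at most $1$ in this space, with Gram matrix $K$. Suppose that $\norm{\chi_Q-\phi_Q}\le\alpha$ for every $Q$, and that every column of $K-I$ has Euclidean norm at most $\beta$. Then every one-round $q$-query algorithm has advantage at most $2(\alpha+\beta)$.
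\end{lemma}

\begin{proof}
Split the state before the queries according to the value of $Q$. The final state is then $\sum_Q\chi_Q(X,Y)\,v_Q$, where the $v_Q$ do not depend on the input, are pairwise orthogonal, and satisfy $\sum_Q\norm{v_Q}^2=1$. Consider the vectors
\[
\Psi_+=\sum_Qv_Q\otimes\chi_Q,\quad
\Phi=\sum_Qv_Q\otimes\phi_Q,\quad
\Phi'=\sum_Qv_Q\otimes K^{1/2}\ket Q,\quad
\Psi_-=\sum_Qv_Q\otimes\ket Q,
\]
all of norm at most $1$. The first purifies the average final state on positive inputs. The last does the same for negative inputs, on which the characters are orthonormal.

Orthogonality of the $v_Q$ gives $\norm{\Psi_+-\Phi}\le\alpha$. It also gives $\norm{\Phi'-\Psi_-}\le\beta$, because $(K^{1/2}-I)^2\preceq(K-I)^2$. The families $\phi_Q$ and $K^{1/2}\ket Q$ have the same Gram matrix, so $\norm{\Pi_{\rm acc}\Phi}=\norm{\Pi_{\rm acc}\Phi'}$. Now apply~\eqref{eq:acc} twice.
\end{proof}

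The \emph{overlay} of $Q=(S,T)$ under $\pi$ is a directed bipartite graph on the rows and columns of $X$. Each position in $S$ gives an arc from its row to its column. Each position in $\pi^{-1}T$ gives an arc from its column to its row. Call $\pi$ \emph{good for $Q$} if the overlay has no directed cycle. Cycles of length two count, so in this case $S\cap\pi^{-1}T=\emptyset$. Define
\[
\phi_Q(\pi,X)=\mathbf 1[\pi\text{ is good for }Q]\;\chi_Q(\pi,X),
\]
and let $K$ be the Gram matrix of these vectors. Put $x=q/m$. Theorem~\ref{thm:matrix} is trivial if $x>1/10$, so we assume $x\le1/10$.

\begin{lemma}\label{lem:good}
For every $Q\in\mathcal Q$, the probability that $\pi$ is not good for $Q$ is at most $2x^2$.
\end{lemma}

\begin{lemma}\label{lem:off}
For every $Q\in\mathcal Q$ we have $\sum_{Q'\ne Q}K_{QQ'}^2\le(1-x)^{-4}-1$.
\end{lemma}

These two lemmas imply Theorem~\ref{thm:matrix}. Both $\norm{\chi_Q-\phi_Q}^2$ and $1-K_{QQ}$ equal the probability in Lemma~\ref{lem:good}. Hence Lemma~\ref{lem:gram} applies with
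\[
\alpha^2=2x^2\le x/4,\qquad \beta^2=4x^4+(1-x)^{-4}-1\le6x,
\]
and $2(\alpha+\beta)\le6\sqrt x$.

\subsection{Proof of Lemma~\ref{lem:good}}

A simple directed cycle of length $2\ell$ alternates between $\ell$ positions of $S$ and $\ell$ positions of $\pi^{-1}T$. There are at most $(|S||T|)^\ell\le(q^2/4)^\ell$ ways to choose an ordered list of $\ell$ positions from $S$ and one from $T$. For given lists to form such a cycle, $\pi$ must take prescribed values on $\ell$ distinct rows and on $\ell$ distinct columns. Since $\ell\le q\le m/2$, this has probability at most $(2/m)^{2\ell}$. The union bound gives $\sum_{\ell\ge1}x^{2\ell}\le2x^2$. \qed

\subsection{Proof of Lemma~\ref{lem:off}}

We start with a counting bound. For $f\in\mathbb Z^m$, let $\orb(f)$ be the number of distinct rearrangements of $f$.

\begin{lemma}\label{lem:orbit}
If $d_1,\dots,d_m$ are nonnegative integers with sum at most $q$, then
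\[
\sum_{f\in\mathbb Z^m:\ |f_i|\le d_i\ \text{for all } i}\frac1{\orb(f)}\le(1-x)^{-2}.
\]
\end{lemma}

\begin{proof}
Group the vectors $f$ by their multisets of entries. The contribution of one multiset is the probability that a uniformly random arrangement of it satisfies $|f_i|\le d_i$ for all $i$.

For $j\ge1$ let $D_j=\{i:d_i\ge j\}$. These sets are nested, and $\sum_j|D_j|\le q$. Suppose the multiset contains each nonzero integer $j$ exactly $c_j$ times. Place its nonzero entries at random free coordinates, one at a time, in decreasing order of absolute value. Suppose the first $t$ entries were placed legally and the next has absolute value $j$. All $t$ earlier entries lie in $D_j$, so the next is placed legally with probability $(|D_j|-t)/(m-t)\le|D_j|/m$.

The contribution is thus at most $\prod_{j\ne0}(|D_{|j|}|/m)^{c_j}$. Summing over all choices of the $c_j$ gives
\[
\prod_{j\ge1}\Big(1-\frac{|D_j|}m\Big)^{-2}\le\Big(1-\sum_{j\ge1}\frac{|D_j|}m\Big)^{-2}\le(1-x)^{-2}.\qedhere
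\]
\end{proof}

Fix $Q=(S,T)$. Say that $Q'=(S',T')$ is a \emph{rival under $\pi$} if $Q'\ne Q$, the pair $\pi$ is good for both $Q$ and $Q'$, and
\[
S\cup\pi^{-1}T=S'\cup\pi^{-1}T'.
\]
Both unions are then disjoint unions. Averaging over $X$ shows that, for $Q'\ne Q$,
\[
K_{QQ'}=\Pr_\pi[Q'\text{ is a rival under }\pi].
\]

Regard a set of positions as a bipartite graph, and let $f_{Q'}=\deg_{S'}-\deg_S$. This is an integer function on the rows and columns, and it does not depend on $\pi$. Let $\orb(f_{Q'})$ be the size of its orbit under $S_m\times S_m$, which is the product of the orbit sizes of its row part and its column part. If $Q'$ is a rival under $\pi$, comparing degrees gives
\[
f_{Q'}=(\deg_T-\deg_{T'})\circ\pi.
\]
For uniform $\pi$, the right side is uniformly distributed on a single orbit. Hence $K_{QQ'}\le1/\orb(f_{Q'})$, and
\begin{equation}\label{eq:rival}
\sum_{Q'\ne Q}K_{QQ'}^2\le\Exp_\pi\sum_{Q'\text{ rival under }\pi}\frac1{\orb(f_{Q'})}.
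\end{equation}

Now fix a $\pi$ that is good for $Q$, and let $U=S\cup\pi^{-1}T$. The overlays of $Q$ and of its rivals are distinct acyclic orientations of $U$. In the overlay of $Q'$, a row has out-degree $\deg_{S'}$ and a column has out-degree $\deg_U-\deg_{S'}$. So $f_{Q'}$ determines all the out-degrees.

It is a standard fact that distinct acyclic orientations of a graph have different out-degree vectors. Otherwise, the arcs of the first that are reversed in the second would form a nonempty digraph with equal in-degree and out-degree at every vertex, and such a digraph contains a cycle.

The functions $f_{Q'}$ of the rivals are therefore distinct and nonzero. They also satisfy $|f_{Q'}|\le\deg_U$, and $|U|\le q$. Apply Lemma~\ref{lem:orbit} to the rows and to the columns, and subtract the term $1$ that belongs to the zero function. This bounds the inner sum in~\eqref{eq:rival} by $(1-x)^{-4}-1$. \qed

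\section{Proof of Theorem~\ref{thm:few}}

After two rounds the vectors $v_Q$ need not be orthogonal, so a different argument is required.

\subsection{The Hard Distributions}

Let $\lambda=\lceil3(k+2)\ln n\rceil$, $N=\lfloor n/(2k\lambda)\rfloor$ and $m=\lambda N$. For large $n$ we have $m\ge n/3k$. Take disjoint sets $V_1,\dots,V_k$ of size $m$, with union $V$, and let $E=V_1\times\dots\times V_k$.

A \emph{tagging} $g$ gives each $v\in V$ a tag in $[N]\times[n^3]$, consisting of a bucket number and a priority. Bucket $(j,i)$ consists of the members of $V_j$ with bucket number $i$. Reserve $2\lambda$ vertices of $[n]$, called \emph{seats}, for each bucket. If a bucket has at most $2\lambda$ members and their priorities are distinct, they take its first seats in order of priority. Otherwise its seats stay empty.

For $R\in\{0,1\}^E$, let $\HH(R,g)$ be the $k$-graph on $[n]$ in which a $k$-set is an edge exactly when it consists of the seats of the members of some $e\in E$ with $R_e=1$. The inputs are
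\[
G=\HH(R,g),\qquad H=\HH(R',h),
\]
where $g,h,R$ are uniform and independent. In the \textbf{positive} distribution $R'=R$. In the \textbf{negative} distribution $R'$ is uniform and independent of the rest.

Let $\ell(g)$ be the largest bucket size. The Chernoff bound gives $\Pr[\ell(g)>2\lambda]\le kNe^{-\lambda/3}\le n^{-k-1}$. Since $\ell(g)\le n$, it follows that
\begin{equation}\label{eq:load}
\Exp\,\ell(g)^k=O(\lambda^k).
\end{equation}
A tie in priorities has probability $O(1/n)$, so with probability $1-o(1)$ all of $V$ is seated in both inputs. On that event positive pairs are isomorphic. By Lemma~\ref{lem:far} with $L=m^k$ and $b=1$, negative pairs are $\epsilon_k$-far with probability $1-o(1)$. A tester therefore has advantage at least $1/3-o(1)$.

Fix an $r$-round algorithm that makes $q$ queries, where
\[
1\le q\le n^{k/(k+1)}/(r^4\log^3n).
\]
Let $C\ge3$ be a constant to be chosen later; hidden constants will not depend on $C$. Put
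\[
\gamma=\sqrt{kq/N},\qquad\theta=Cr^2\gamma,\qquad\eta=\lambda^{2k}q\,\theta^{2k}.
\]
Then
\begin{equation}\label{eq:eta}
r^2\eta=O\big(C^{2k}r^{4k+2}\lambda^{3k}q^{k+1}/n^k\big)=o(1).
\end{equation}
In particular $3r\gamma\le\theta\le1$ for large $n$.

\subsection{Purifying the Input}

We keep each value of $g$ and of $h$ in its own \emph{tag register}, initially in uniform superposition. These are the $G$-registers and the $H$-registers. We keep $R$ and $R'$ in the Fourier basis.

Let $a$ be a basis state of the algorithm at the time of a query layer. Let $A=A(a,g)\subseteq E$ consist of those $e$ whose seats form a $k$-set that $a$ queries in $G$, with phase bit $1$, an odd number of times. Define $B=B(a,h)$ in the same way for $H$. Both sets have size at most $q$.

For the negative distribution, the Fourier basis is indexed by pairs $S,T\subseteq E$, both initially empty. A query layer acts as
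\[
O\ket{a,g,h,S,T}=\ket{a,g,h,S\sd A,T\sd B}.
\]
At all times $|S|,|T|\le q$. For the positive distribution there is a single set $U\subseteq E$. For $z\subseteq E$ define
\[
O_z\ket{a,g,h,U}=(-1)^{|z\cap B|}\ket{a,g,h,U\sd A\sd B}.
\]
The positive query layer is $O_\emptyset$. The two spaces are related by the maps
\[
J_z\ket{a,g,h,S,T}=(-1)^{|z\cap T|}\ket{a,g,h,S\sd T},
\]
which satisfy $O_zJ_z=J_zO$. We write $J=J_\emptyset$. We also write $A_e,B_e,S_e,U_e$ for the diagonal projectors onto $e\in A$, $e\in B$, $e\in S$ and $e\in U$.

\paragraph{Marks.}
For a tag register $w$, let $\Pi_w$ project onto its uniform state. Call $w$ \emph{unmarked} on the range of $\Pi_w$, and \emph{marked} on the range of $\Pi_w^\perp=I-\Pi_w$. A \emph{pattern} on a set of registers says which of them are marked.

Each $e\in E$ has $k$ $G$-registers and $k$ $H$-registers. Let $\Pi_{e,\alpha}$ project onto the pattern $\alpha\in\{0,1\}^{2k}$ on them. Let $\alpha_G$ be the pattern that marks exactly the $G$-registers, and $\alpha_H$ the opposite pattern. Call $\alpha$ \emph{$G$-like} if its Hamming distance from $\alpha_G$ is at most $k$, and \emph{$H$-like} otherwise. Its \emph{defect} $d(\alpha)$ is its distance from $\alpha_G$ in the first case and from $\alpha_H$ in the second.

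On the negative space, define two commuting projectors and their product $P=P_0P_1$.
\begin{itemize}
\item $P_0$ requires that, for each $j$, at most $\theta^2m$ of the $G$-registers of $V_j$ and at most $\theta^2m$ of its $H$-registers are marked.
\item $P_1$ requires that every $e\in S$ has a $G$-like pattern and every $e\in T$ has an $H$-like pattern.
\end{itemize}
On the range of $P_1$, the marks together with $S\sd T$ determine $(S,T)$. Hence $J$ is an isometry there.

On the positive space, let $Z_e$ be $+1$ on the $G$-like patterns of $e$ and $-1$ on the $H$-like ones. Define the commuting reflections
\[
W_e=I+U_e(Z_e-I),\qquad W_z=\prod_{e\in z}W_e.
\]
For a fixed pattern of all marks, $W_zJ_z$ maps $\ket{S,T}$ to $(-1)^{|z\cap(T\sd T^*)|}\ket{S\sd T}$, where $T^*$ is the set of $H$-like members of $S\sd T$. The condition $T=T^*$ is exactly the condition defining $P_1$. Therefore
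\begin{equation}\label{eq:gauge}
W_zJP_1=J_zP_1\ \text{ for all }z,\qquad \Exp_z\,W_zJ_z=JP_1\ \text{ for uniform }z.
\end{equation}

\subsection{The Main Lemmas}

\begin{lemma}\label{lem:stats}
Let $\psi$ be the purified state on the negative distribution, just before or just after a query layer. Then $\norm{(I-P)\psi}\le\delta$, where $\delta^2=8k/(Cr)^2+O(\eta)$. Moreover, for every $z$ and every pattern $\alpha$, the vector $\xi=W_zJP\psi$ satisfies the following.
\begin{enumerate}
\item $\sum_e\norm{U_e\Pi_{e,\alpha}\xi}^2\le q\,\theta^{2d(\alpha)}$.
\item $\sum_e\norm{A_e\Pi_{e,\alpha}\xi}^2=O(\lambda^kq\,\theta^{2j})$, where $j$ is the number of marked $H$-registers in $\alpha$. The same holds for $B_e$, with $j$ the number of marked $G$-registers.
\item $\sum_e\norm{A_eB_e\Pi_{e,\alpha}\xi}^2=O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:step}
Let $\psi$ and $\psi'=O\psi$ be the purified negative states before and after a query layer. Then
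\[
\norm{JP\psi'-O_\emptyset JP\psi}^2\le4\delta^2+O(\eta).
\]
\end{lemma}

Theorem~\ref{thm:few} follows from these lemmas. Initially $JP\psi$ equals the purified positive state, and the algorithm's own unitaries commute with $J$ and $P$. By Lemma~\ref{lem:step}, the final positive state is within distance $O(r\delta+r\sqrt\eta)$ of $JP\psi$, where $\psi$ is now the final negative state. We also have $\norm{\Pi_{\rm acc}JP\psi}=\norm{\Pi_{\rm acc}P\psi}$ and $\norm{P\psi-\psi}\le\delta$.

By~\eqref{eq:acc} and~\eqref{eq:eta}, the advantage is $O(1/C)+o(1)$. For a large enough constant $C$ and all large $n$ this is below $1/4$, so the algorithm is not a tester.

The proofs of both lemmas use the fact that one layer is unlikely to change several given marks. For a basis state $a$, let $\mathcal I_a\subseteq[N]$ be the set of bucket numbers of the seats that it queries. Then $|\mathcal I_a|\le kq=\gamma^2N$.

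\begin{lemma}\label{lem:marks}
Let $M$ be any product of the operators $O$, $O_z$, the projectors $A_e,B_e,S_e,U_e$ and their complements, acting on one of the two spaces. Let $\Pi$ and $\Pi'$ project onto two patterns on the same set of tag registers that differ in $d$ places. Then $\norm{\Pi'M\Pi}\le(2\gamma)^d$.

Also, if $\Pi$ projects onto a pattern that leaves $s$ of the $G$-registers of $e$ unmarked, then $\norm{\Pi A_e}\le\gamma^s$. The same holds for the $H$-registers and $B_e$.
\end{lemma}

\begin{proof}
All these operators are block-diagonal in $a$, so fix $a$. Let $\widetilde\Pi_w$ project onto the uniform superposition of the tags whose bucket number is outside $\mathcal I_a$. Then $\norm{\Pi_w-\widetilde\Pi_w}\le\gamma$. Replacing one such tag by another changes neither $A$ nor $B$, so $M$ commutes with $\widetilde\Pi_w$. Thus
\[
\Pi_w^\perp M\Pi_w=\Pi_w^\perp[M,\Pi_w-\widetilde\Pi_w]\Pi_w
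\]
has norm at most $2\gamma\norm M$, and the same holds for $\Pi_wM\Pi_w^\perp$. Multiplying $M$ by projectors on $w$ does not affect its commuting with $\widetilde\Pi_{w'}$ for $w'\ne w$. We can therefore treat the registers one at a time, which proves the first claim.

On the range of $A_e$, all $G$-registers of $e$ have bucket numbers in $\mathcal I_a$. The projection of the uniform state onto such tags has norm at most $\gamma$. This gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stats}}

We give each estimate for one of the two inputs. The estimate for the other is symmetric.

\paragraph{Unmarked registers of recorded edges.}
Let $\psi_t$ be the negative state after $t$ layers. For $F\subseteq[k]$, let $\Lambda_{e,F}$ project onto the states in which the $G$-registers of $e$ in the parts $V_j$, $j\in F$, are unmarked. Put
\[
y_F(t)^2=\sum_e\norm{\Lambda_{e,F}S_e\psi_t}^2.
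\]
The algorithm's own unitaries do not change this quantity. We claim that
\begin{equation}\label{eq:y}
y_F(t)\le\sqrt q\,(3\gamma t)^{|F|}\le\sqrt q\,\theta^{|F|}.
\end{equation}
For $F=\emptyset$ this follows from $|S|\le q$, and for $t=0$ it follows from $S=\emptyset$. For the inductive step, write
\[
S_eO=O(I-A_e)S_e+A_eO(I-S_e)A_e.
\]
In the first term, split the incoming state by the set $F'\subseteq F$ of parts in which the $G$-register of $e$ is unmarked. In the second, use $\sum_eA_e\preceq qI$. Lemma~\ref{lem:marks} and the triangle inequality give
\[
y_F(t+1)\le\sum_{F'\subseteq F}(2\gamma)^{|F\setminus F'|}y_{F'}(t)+\gamma^{|F|}\sqrt q
\le\sqrt q\,\big((3\gamma t+2\gamma)^{|F|}+\gamma^{|F|}\big).
\]
For $F\neq\emptyset$ this is at most $\sqrt q\,(3\gamma(t+1))^{|F|}$, which proves~\eqref{eq:y}.

\paragraph{Marks caused by the other input.}
Permutations of $V$ that preserve each $V_j$ act on the $H$-registers and on $T$ simultaneously. This action commutes with $O$ and $P_0$, and fixes the initial state. So it fixes $\psi$ and $P_0\psi$. Suppose an operator $X$ commutes with this action, and the action permutes a family $(Y_e)_{e\in E}$ in the same way as it permutes $E$. Then, in either of these two states,
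\begin{equation}\label{eq:avg}
\langle XY_e\rangle=\langle X\overline Y\rangle,\qquad\text{where }\overline Y=m^{-k}\sum_{e'}Y_{e'}.
\end{equation}
If $Y_e$ requires the $H$-registers of $e$ in $j$ specified parts to be marked, then $\overline Y$ is a product of $j$ fractions of marked registers. Hence $\overline Y\preceq\theta^{2j}I$ on the range of $P_0$. Taking $X=\Lambda_{e,F}S_e$ and using~\eqref{eq:y}, we get for every $\alpha$
\begin{equation}\label{eq:defect}
\sum_e\norm{S_e\Pi_{e,\alpha}P_0\psi}^2\le q\,\theta^{2\dist(\alpha,\alpha_G)}.
\end{equation}
The same holds with $T$ and $\alpha_H$ in place of $S$ and $\alpha_G$. On the range of $P$, a member of $S\sd T$ lies in $S$ if its pattern is $G$-like and in $T$ otherwise. This proves item~1.

\paragraph{The weight outside $P$.}
By Lemma~\ref{lem:marks}, each layer increases $\norm{\Pi_w^\perp\psi}$ by at most $2\gamma$. So each register is marked with probability at most $(2r\gamma)^2$. Markov's inequality for the $2k$ groups of registers gives
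\[
\norm{(I-P_0)\psi}^2\le2k(2r\gamma/\theta)^2=8k/(Cr)^2.
\]
If $P_1$ fails, then some $e\in S$ has a pattern at distance at least $k$ from $\alpha_G$, or some $e\in T$ has one at distance at least $k$ from $\alpha_H$. By~\eqref{eq:defect}, $\norm{(I-P_1)P_0\psi}^2=O(q\theta^{2k})=O(\eta)$. This proves the bound on $\norm{(I-P)\psi}$.

\paragraph{Edges being queried.}
Work within one block $a$. List the tuples $\tau\in[N]^k$ of bucket numbers of those queries to $G$ that have one seat in each part. There are at most $q$ of them. Let $\widetilde A_e$ be the sum, over this list, of the projectors onto ``the members of $e$ have bucket numbers $\tau$ under $g$''. Then $A_e\preceq\widetilde A_e$, and $\widetilde A_e$ acts only on the $G$-registers of $e$. Let
\[
\widehat A_e=\sum_\Pi\Pi\widetilde A_e\Pi,
\]
where $\Pi$ ranges over the patterns on those registers. Define $\widetilde B_e$ and $\widehat B_e$ likewise.

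If $D$ projects a register $w$ onto one bucket number, then $\norm{D\Pi_w}^2=1/N$. Hence
\[
\Pi_wD\Pi_w+\Pi_w^\perp D\Pi_w^\perp=\tfrac12D+\tfrac12(I-2\Pi_w)D(I-2\Pi_w)\preceq2D+\tfrac4NI.
\]
Sum this over the $m$ registers of each part, take the tensor product over the parts, and sum over $\tau$. The result is
\begin{equation}\label{eq:hat}
\sum_e\widehat A_e\preceq q\,(2\ell(g)+4\lambda)^k,
\end{equation}
where the right side is diagonal in $g$. The whole computation is block-diagonal in $(g,h)$, so this pair is still uniformly distributed in $\psi$.

The positive operator $\Pi_{e,\alpha}\widetilde A_e\Pi_{e,\alpha}$ commutes with all mark projectors and does not act on $S$, $T$ or $U$. So its expectation in $\xi$ equals its expectation in $P\psi$, which is at most its expectation in $P_0\psi$. The operator is also at most $\widehat A_eY_e$, where $Y_e$ requires the $j$ marks that $\alpha$ has on $H$-registers. By~\eqref{eq:avg}, \eqref{eq:hat} and~\eqref{eq:load},
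\[
\sum_e\norm{A_e\Pi_{e,\alpha}\xi}^2\le\theta^{2j}\Big\langle\psi,\sum_e\widehat A_e\psi\Big\rangle=O(\lambda^kq\,\theta^{2j}).
\]
This is item~2. The same argument with $Y_e=\widehat B_e$ gives
\[
\sum_e\norm{A_eB_e\Pi_{e,\alpha}\xi}^2\le m^{-k}\Big\langle\psi,\sum_e\widehat A_e\sum_{e'}\widehat B_{e'}\psi\Big\rangle=O(\lambda^{2k}q^2/m^k).
\]
Since $\theta^{2k}\ge(q/N)^k\ge q/m^k$, this is $O(\eta)$, which is item~3. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\phi=JP\psi$ and $\phi'=JP\psi'$. Let $z$ contain each $e\in E$ independently with probability $t$, and define
\[
p(t)=\Exp_z\ip{\phi'}{W_zO_zW_z\phi}.
\]
Then $p(0)=\ip{\phi'}{O_\emptyset\phi}$. At $t=1/2$, equation~\eqref{eq:gauge} gives
\[
\Exp_z W_zO_zW_z\phi=\Exp_z W_zO_zJ_zP\psi=\Exp_z W_zJ_zOP\psi=JP_1OP\psi,
\]
so $p(1/2)=\ip{P\psi'}{OP\psi}$. Expanding the squared norms, we obtain
\[
\norm{\phi'-O_\emptyset\phi}^2\le\norm{P\psi'-OP\psi}^2+2|p(1/2)-p(0)|\le4\delta^2+\max_t|p'(t)|.
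\]

The derivative of an expectation under a product measure is the sum of the expected effects of its coordinates. It therefore suffices to prove that, for every fixed $z$,
\begin{equation}\label{eq:goal}
\sum_e|\ip{\xi'}{\Delta_e\xi}|=O(\eta),\qquad\text{where }\Delta_e=W_eO_{z\sd\{e\}}W_e-O_z,
\end{equation}
and where $\xi=W_z\phi$ and $\xi'=W_z\phi'$. Lemma~\ref{lem:stats} applies to both of these vectors.

For $b,c\in\{0,1\}$, let $O_e^{bc}$ be $O_z$ times the projector onto $A_e=b$, $B_e=c$. These projectors commute with $O_z$, and $O_{z\sd\{e\}}=O_z(I-2B_e)$. Hence
\[
\Delta_e=\sum_{b,c}\big((-1)^cW_eO_e^{bc}W_e-O_e^{bc}\big).
\]
We bound the four terms separately. In each case we split $\xi$ and $\xi'$ by the patterns $\alpha$ and $\alpha'$ of $e$. There are only $O(1)$ pairs of patterns. For each pair we apply the Cauchy--Schwarz inequality to the sum over $e$.

\begin{itemize}
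\item \textbf{Case $b=c=0$.} Here $O_e^{00}$ commutes with $U_e$, so the term equals $U_e(Z_eO_e^{00}Z_e-O_e^{00})U_e$. It vanishes unless one of $\alpha,\alpha'$ is $G$-like and the other is $H$-like. In that case
\[
d(\alpha)+\dist(\alpha,\alpha')+d(\alpha')\ge\dist(\alpha_G,\alpha_H)=2k.
\]
By Lemma~\ref{lem:marks} and item~1 of Lemma~\ref{lem:stats}, the contribution is at most
\[
2\cdot\sqrt q\,\theta^{d(\alpha')}\cdot(2\gamma)^{\dist(\alpha,\alpha')}\cdot\sqrt q\,\theta^{d(\alpha)}\le2q\,\theta^{2k}.
\]

\item \textbf{Case $b=c=1$.} On the range of $\Pi_{e,\alpha}$, the reflection $W_e$ agrees with a unitary that acts on $U$ alone. The contribution is therefore at most
\[
2\sum_e\norm{A_eB_e\Pi_{e,\alpha'}\xi'}\,\norm{A_eB_e\Pi_{e,\alpha}\xi},
\]
which is $O(\eta)$ by item~3.

\item \textbf{Case $b=1$, $c=0$.} Here $O_e^{10}$ flips the membership of $e$ in $U$, so the term equals
\[
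U_e(Z_e-I)O_e^{10}+O_e^{10}(Z_e-I)U_e.
\]
In the first summand $\alpha'$ must be $H$-like. Suppose it has $j_1$ marked $G$-registers and $j_2$ unmarked $H$-registers, so that $d(\alpha')=j_1+j_2$. Suppose $\alpha$ has $j$ marked $H$-registers. Then the two patterns differ on some number $s\ge k-j_2-j$ of $H$-registers.

The projector $A_e$ commutes with $O_z$ and with the marks of the $H$-registers. We apply the first part of Lemma~\ref{lem:marks} to the $H$-registers, and its second part to the unmarked $G$-registers of $\alpha'$. This gives
\[
|\ip{U_e\Pi_{e,\alpha'}\xi'}{O_e^{10}\Pi_{e,\alpha}\xi}|\le\gamma^{k-j_1}(2\gamma)^s\,\norm{U_e\Pi_{e,\alpha'}\xi'}\,\norm{A_e\Pi_{e,\alpha}\xi}.
\]
By items~1 and~2, the sum over $e$ is
\[
O\big(\lambda^{k/2}q\,\theta^{(k-j_1)+s+(j_1+j_2)+j}\big)=O\big(\lambda^{k/2}q\,\theta^{2k}\big).
\]
The second summand is bounded in the same way after taking adjoints, with $\xi$ and $\xi'$ exchanged.

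\item \textbf{Case $b=0$, $c=1$.} Since $O_e^{01}=U_eO_e^{01}+O_e^{01}U_e$, the term equals
\[
-U_e(Z_e+I)O_e^{01}-O_e^{01}(Z_e+I)U_e.
\]
This is the previous case with the roles of $G$ and $H$ exchanged.
\end{itemize}
Every case contributes $O(\eta)$, which proves~\eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:onesided}}

Let $p(G,H)$ be the acceptance probability of the given tester after its two inputs are relabeled by independent uniform permutations. This number depends only on the isomorphism classes of $G$ and $H$.

Define a unitary $M_{G,H}$ as follows. It prepares the two permutations in uniform superposition, runs the tester coherently on the relabeled inputs, multiplies the accepting states by $-1$, and then reverses the run and the preparation. This takes $2q$ queries in $2r$ rounds, and
\[
\langle0|M_{G,H}\ket0=1-2p(G,H).
\]

Let a control qubit decide whether queries to the second input are sent to $G$ or to $H$. At the same query cost we can then prepare
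\[
\tfrac1{\sqrt2}\big(\ket0\otimes M_{G,G}\ket0+\ket1\otimes M_{G,H}\ket0\big).
\]
Reject if this state is found in $\frac1{\sqrt2}(\ket0-\ket1)\otimes\ket0$. This happens with probability $(p(G,G)-p(G,H))^2$, which is zero for isomorphic inputs and at least $1/9$ for $\epsilon$-far inputs.

Run ten copies in parallel and reject if any of them does. Far inputs are then rejected with probability at least $1-(8/9)^{10}>2/3$. Applying the construction to the tester of~\cite{HLM} gives the last sentence of the theorem. \qed

\section{Summary and Open Problems}

For small constant distance, one-round quantum testing of isomorphism takes $\widetilde\Theta(n)$ queries, both for graphs and for $k$-graphs with any fixed $k$. With $n^{o(1)}$ rounds, at least $n^{k/(k+1)-o(1)}$ queries are still needed. For graphs, a polynomial quantum speed-up does appear once one-sided error is required.

We have not determined the complexity for unrestricted quantum testers, and our bounds do not improve on $\Omega(n^{1/3})$ there. We conjecture that the distributions of Theorem~\ref{thm:matrix} need $n^{1-o(1)}$ queries however many rounds are allowed. The difficulty is that about $\sqrt n$ sequential queries let an algorithm erase its knowledge of a chosen vertex. Repeating this can remove all the marks of a recorded edge, so a proof would need some other way to tell which input the edge came from.

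Two smaller questions also remain. Can the exponent $k/(k+1)$ be raised to $1$ for a constant number of rounds? Is the factor $\log n$ in the one-round upper bound necessary?

\begin{thebibliography}{99}

\bibitem{Bel}
A.~Belovs.
\newblock Tight quantum lower bound for $k$-distinctness.
\newblock arXiv:2604.05133, 2026.

\bibitem{BR}
A.~Belovs and A.~Rosmanis.
\newblock Quantum lower bounds for tripartite versions of the hidden shift and the set equality problems.
\newblock arXiv:1712.10194, 2017.

\bibitem{CFMW}
S.~Chakraborty, E.~Fischer, A.~Matsliah, and R.~de Wolf.
\newblock New results on quantum property testing.
\newblock In {\em Proceedings of FSTTCS}, 2010. arXiv:1005.0523.

\bibitem{CFHL}
K.-M. Chung, S.~Fehr, Y.-H. Huang, and T.-N. Liao.
\newblock On the compressed-oracle technique, and post-quantum security of proofs of sequential work.
\newblock In {\em Proceedings of EUROCRYPT}, 2021.

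\bibitem{DJ}
D.~Deutsch and R.~Jozsa.
\newblock Rapid solution of problems by quantum computation.
\newblock {\em Proceedings of the Royal Society of London A}, 439:553--558, 1992.

\bibitem{FM}
E.~Fischer and A.~Matsliah.
\newblock Testing graph isomorphism.
\newblock {\em SIAM Journal on Computing}, 38(1):207--225, 2008.

\bibitem{HLM}
A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro.
\newblock Sequential measurements, disturbance and property testing.
\newblock In {\em Proceedings of ACM-SIAM SODA}, 2017. arXiv:1607.03236.

\bibitem{HJSWW}
P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters.
\newblock Classical information capacity of a quantum channel.
\newblock {\em Physical Review A}, 54:1869--1876, 1996.

\bibitem{Mon}
A.~Montanaro.
\newblock Nonadaptive quantum query complexity.
\newblock {\em Information Processing Letters}, 110(24):1110--1113, 2010.

\bibitem{OS}
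K.~Onak and X.~Sun.
\newblock The query complexity of graph isomorphism: bypassing distribution testing lower bounds.
\newblock In {\em Proceedings of ACM STOC}, 2018.

\bibitem{PW}
P.~Peng and J.~Wu.
\newblock Quantum lower bounds for collision problems.
\newblock arXiv:2611.01767, 2026.

\bibitem{Zha}
M.~Zhandry.
\newblock How to record quantum queries, and applications to quantum indifferentiability.
\newblock In {\em Proceedings of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
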